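# Near-Optimal Last-Iterate Convergence for Sampling under Expectation Constraints via Optimistic Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained sampling asks for draws from the distribution that is closest to a reference in KL divergence, among those satisfying given expectation constraints. Without convexity, the known guarantee for primal–dual Langevin sampling needs a full inner sampling run for every dual update. It covers only inequality constraints and holds on average over the iterates. We adapt the optimistic primal–dual method from safe language model alignment to this problem. Our particle sampler makes one Markov step per dual update and handles both equality and inequality constraints. Its last iterate converges linearly, up to a residual of order $(\log N)/N$ for $N$ particles. Neither the rate nor the residual depends on the curvature of the dual function. Under a log-Sobolev inequality, KL accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ rounds and $\tilde O(1/\varepsilon)$ oracle queries in total. We also prove that every algorithm with a fixed query budget needs $\tilde\Omega(1/\varepsilon)$ queries.

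## 1 Introduction

Many sampling tasks impose requirements on the distribution of the samples. A Bayesian posterior may have to satisfy a fairness condition, or a model may have to match prescribed moments. Such requirements constrain expectations, so they cannot be enforced by projecting individual samples (Liu et al., 2021; Chamon et al., 2024).

The standard approach alternates between sampling from a tilted distribution and updating Lagrange multipliers. Chamon et al. (2024) analyze this approach in discrete time. For convex potentials, they bound the average KL error of the iterates. Under a log-Sobolev inequality (LSI), they restrict to inequality constraints and use a double loop. The resulting bound needs order $\varepsilon^{-2}$ dual updates, each preceded by a Langevin run. They point to proximal and extragradient schemes as a route to faster rates and last-iterate guarantees, and leave this open. We address the following question:

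*Under an LSI, can one Markov step per dual update give last-iterate convergence with both equality and inequality constraints, and what is the best possible dependence on the accuracy?*

Our starting point is the work of Li, Ju and Shroff (2026) on safe reinforcement learning from human feedback. Their problem also combines a KL term with expectation constraints. Their optimistic primal–dual (OPD) method uses a predicted policy to update the multiplier, and makes the actual policy update from the same base point as the prediction. Their implementation uses the extrapolated dual gradient $2g_t-g_{t-1}$, and their analysis is built on a three-point identity for the KL divergence. We use these ideas, but none of their theorems.

Two obstacles arise in sampling. A Markov step is not a KL-proximal step, so it must be predicted in another way. Also, a multiplier computed from the particles is correlated with them, so mixing bounds for a fixed multiplier no longer apply. We predict the step for all multipliers at once, using common random numbers. We then show that the correlation costs only $O(m\log N)$ in the *joint* KL divergence of the $N$ particles, where $m$ is the number of constraints.

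We make two contributions. First, we give an optimistic sampler with linear last-iterate convergence for a general class of Gibbs steps (Theorem 3.4). Under an LSI on $\mathbb R^d$, it uses $\tilde O(1/\varepsilon)$ queries (Corollary 3.7). Second, we show that this dependence on $\varepsilon$ is optimal up to logarithms for algorithms with a fixed budget (Theorem 4.1). Unconstrained sampling, in contrast, needs only polylogarithmically many queries (Chen et al., 2022).

## 2 Preliminaries on Constrained Sampling

### 2.1 Constrained Sampling Problem

Let $\pi$ be a probability measure on a Polish space $\mathcal X$, and let $g:\mathcal X\to\mathbb R^m$. Write $\mu(g)=\int g\,d\mu$. The indices $1,\dots,m$ are split into inequalities $\mathcal I$ and equalities $\mathcal E$. The goal is to sample from the solution of

$$
\min_\mu\ \mathrm{KL}(\mu\|\pi)\quad\text{s.t.}\quad \mu(g_j)\le0\ \ (j\in\mathcal I),\qquad \mu(g_j)=0\ \ (j\in\mathcal E). \tag{1}
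$$

We measure infeasibility by $\mathrm{viol}(v)=\sum_{j\in\mathcal I}(v_j)_++\sum_{j\in\mathcal E}|v_j|$.

### 2.2 Lagrangian Method

The Lagrangian is $\mathrm{KL}(\mu\|\pi)+\langle\lambda,\mu(g)\rangle$. For a fixed multiplier, its minimizer is

$$
\mu_\lambda(dx)\propto e^{-\langle\lambda,g(x)\rangle}\pi(dx).
$$

We keep the multipliers in the box $\Lambda=[0,R]^{\mathcal I}\times[-R,R]^{\mathcal E}$.

Call $\lambda^\star\in\Lambda$ an *optimal multiplier* if $\mu^\star:=\mu_{\lambda^\star}$ is feasible and $\langle\lambda^\star,\mu^\star(g)\rangle=0$. In that case $\mu^\star$ is the unique solution of (1), although $\lambda^\star$ need not be unique. Define

$$
\psi(\lambda)=\log\mu^\star\big(e^{-\langle\lambda-\lambda^\star,g\rangle}\big),\qquad
\Gamma(v)=\max_{\lambda\in\Lambda}\langle\lambda-\lambda^\star,v\rangle .
$$

The function $\psi$ is the dual suboptimality. It is convex, and Jensen's inequality gives $\psi(\lambda)\ge-\langle\lambda,\mu^\star(g)\rangle\ge0$ on $\Lambda$. The function $\Gamma$ is sublinear. Maximizing coordinate by coordinate gives

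$$
\Gamma(v)\ge(R-\|\lambda^\star\|_\infty)\,\mathrm{viol}(v)\ge0. \tag{2}
$$

### 2.3 A General Sampling Framework

Fix a Markov kernel $K$ from $\mathcal X$ to a Polish space $\mathcal Y$. If $X\sim\mu_\lambda$ and $Y\sim K(X,\cdot)$, let $\nu_\lambda$ be the law of $Y$, and let $D_\lambda(\cdot|y)$ be the law of $X$ given $Y=y$.

A *Gibbs step* moves from $x$ by drawing $Y\sim K(x,\cdot)$ and then $X'\sim D_\lambda(\cdot|Y)$. When $K$ adds Gaussian noise, this is the proximal sampler (Lee et al., 2021). When $K$ erases a random coordinate, it is Glauber dynamics.

A primal–dual sampler alternates Markov steps with multiplier updates. Existing methods use Langevin steps and fall into three groups.

- **Single-step methods** update the multiplier after each Markov step. The guarantees of Chamon et al. (2024) for this case need convexity.
- **Multi-step methods** run the chain nearly to equilibrium before each update. This is how Chamon et al. treat the LSI case.
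- **Exact-expectation methods** evolve a distribution in continuous time and use its exact constraint values (Liu et al., 2021).

## 3 Optimistic Primal–Dual Sampling

A multiplier that reacts only to the current particles lags behind the chain.

**Example: Failure of Updates without Prediction.** Take $\pi=\mathcal N(0,1)$, the equality constraint $g(x)=x$, and $K(x,\cdot)=\mathcal N(x,h)$. One Gibbs step changes the mean by

$$
a_{t+1}=(a_t-h\lambda_t)/(1+h).
$$

The best response $\lambda_t=R\,\mathrm{sign}(a_t)$ produces the two-cycle $a_t=\pm hR/(2+h)$. The gradient update $\lambda_{t+1}=\lambda_t+\gamma a_t$ gives a linear system with determinant $(1+\gamma h)/(1+h)$, so convergence requires $\gamma<1$. With several constraints, the direction of largest dual curvature limits $\gamma$ in this way, and directions of small curvature then converge slowly.

We instead choose the multiplier against the predicted value of $a_{t+1}-(1-\theta)a_t$, where $\theta$ is the contraction rate of the Gibbs step. For $\theta=1/2$, this is half of the optimistic gradient $2a_{t+1}-a_t$.

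### 3.1 OPD for General Gibbs Steps

We use three assumptions. The first says that $\Lambda$ contains an optimal multiplier. For inequality constraints, Slater's condition provides a suitable $R$. The second is a mixing condition for each *fixed* multiplier. The third says that one proposal distribution can serve all multipliers. Section 3.2 verifies the last two under an LSI.

**Assumption 3.1 (Optimal multiplier).** We have $\pi(e^{s\|g\|_1})<\infty$ for all $s>0$, and $\Lambda$ contains an optimal multiplier $\lambda^\star$.

**Assumption 3.2 (Hypercontractivity).** There is $\theta\in(0,1)$ such that, for all $\lambda\in\Lambda$ and $\varphi\ge0$,

$$
\big\|D_\lambda(\varphi|\cdot)\big\|_{L^2(\nu_\lambda)}\le\|\varphi\|_{L^{2/(1+\theta)}(\mu_\lambda)} .
$$

**Assumption 3.3 (Common proposal).** There is $\kappa>0$ such that, measurably in $y$, one can choose a probability measure $q_y$, a function $c_y$ and a vector $b_y$ with

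$$
D_\lambda(dx|y)\propto w_{\lambda,y}(x)\,q_y(dx),\qquad w_{\lambda,y}=e^{-c_y-\langle\lambda,g-b_y\rangle}.
$$

Moreover, $R\|g-b_y\|_1\le c_y$ holds $q_y$-almost everywhere, and $q_y(c_y)\le\kappa$.

In particular, $e^{-2c_y}\le w_{\lambda,y}\le1$ for all $\lambda\in\Lambda$. For $\mathbf x=(x^1,\dots,x^N)$, write $\bar g(\mathbf x)=\frac1N\sum_ig(x^i)$.

**Algorithm 1 (OPD sampling).** Draw $X_0^1,\dots,X_0^N$ independently from $\rho_0$. For $t=0,\dots,T-1$, perform the following updates.

1. *Primal optimistic update.* Independently for each $i$, draw $Y^i\sim K(X_t^i,\cdot)$. Generate the arrival times $S_{i1}<S_{i2}<\cdots$ of a unit-rate Poisson process, with independent candidates $Z_{ik}\sim q_{Y^i}$. Stop at the first $k$ for which
$$
S_{i,k+1}>\min_{l\le k}S_{il}\,e^{2c_{Y^i}(Z_{il})}. \tag{3}
$$

2. *Dual update.* Let $p_i$ range over probability vectors on the candidates of particle $i$. Define the optimistic gradient
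$$
v(p)=\frac1N\sum_{i,k}p_{ik}\,g(Z_{ik})-(1-\theta)\bar g(\mathbf X_t).
$$
Choose, by any measurable rule, a saddle point $(p,\lambda_t)$ of
$$
\min_p\max_{\lambda\in\Lambda}\ \frac1N\sum_{i,k}p_{ik}\big(\log S_{ik}+c_{Y^i}(Z_{ik})\big)+\langle\lambda,v(p)\rangle. \tag{4}
$$

3. *Primal actual update.* Set $X_{t+1}^i=Z_{ik}$ with probability $p_{ik}$.

Return $\mathbf X_T$.

Problem (4) is a linear program with $m$ coupling constraints. It uses only values computed in the first update. For a fixed $\lambda$, the candidate minimizing $S_{ik}/w_{\lambda,Y^i}(Z_{ik})$ has law $D_\lambda(\cdot|Y^i)$ by Lemma B.3. The first update therefore predicts the Gibbs step for every multiplier.

Let $\rho_t$ be the law of a uniformly chosen particle at time $t$. Define

$$
\Phi_t=\frac1N\mathrm{KL}\big(\mathrm{Law}(\mathbf X_t)\,\|\,(\mu^\star)^{\otimes N}\big)+\Gamma(\rho_t(g)),
$$

$$
\mathrm{gap}(N)=\frac{3m(\log(7N)+3\kappa)+1}{N}.
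$$

**Theorem 3.4.** *Suppose Assumptions 3.1–3.3 hold and $\mathrm{KL}(\rho_0\|\mu^\star)<\infty$. For all $N\ge1$ and $t\ge0$, Algorithm 1 satisfies*

$$
\Phi_{t+1}+\theta\,\mathbb E\psi(\lambda_t)\le(1-\theta)\Phi_t+\mathrm{gap}(N). \tag{5}
$$

*Consequently,*

$$
\mathrm{KL}(\rho_t\|\mu^\star)+(R-\|\lambda^\star\|_\infty)\,\mathrm{viol}(\rho_t(g))
\le\Phi_t\le(1-\theta)^t\Phi_0+\frac{\mathrm{gap}(N)}{\theta}.
$$

The rate $\theta$ is the one assumed for a fixed multiplier. No lower bound on the covariance of $g$ is needed, so the constraints may be redundant or nearly dependent. The theorem also controls the joint law, so all $N$ particles can be used as output.

**Remark 3.5 (Glauber dynamics).** Let $\mathcal X\subseteq\mathcal S^n$ for a finite set $\mathcal S$, and let $K$ erase a uniformly random coordinate. Suppose the Glauber dynamics of each $\mu_\lambda$ satisfies the LSI

$$
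\theta\,\mathrm{Ent}_{\mu_\lambda}(\varphi^2)\le\mathbb E\,\mathrm{Var}(\varphi(X)|Y),
$$

where $\mathrm{Ent}_\mu(F)=\mu(F\log F)-\mu(F)\log\mu(F)$. Then Assumption 3.2 holds with this $\theta$. Assumption 3.3 holds with any $\kappa>0$ that bounds $R\|g(x)-g(x')\|_1$ for neighboring $x,x'$. At most $|\mathcal S|$ candidates per particle are needed.

### 3.2 OPD in Euclidean Space

Now let $\mathcal X=\mathbb R^d$ and $\pi\propto e^{-f}$. A query returns $f$, $\nabla f$ and $g$ at one point. Like Chamon et al. (2024), we assume an LSI for bounded multipliers. We do not assume that $f$ or $g$ is convex, or that $g$ is differentiable.

**Assumption 3.6 (LSI and regularity).** The gradient $\nabla f$ is $L$-Lipschitz, and $\|g(x)-g(x')\|_1\le G|x-x'|$. There is $\alpha>0$ such that, for all $\lambda\in\Lambda$ and all smooth $F>0$,

$$
\mathrm{Ent}_{\mu_\lambda}(F)\le\frac1{2\alpha}\,\mu_\lambda\big(|\nabla F|^2/F\big).
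$$

Put $M=L+R^2G^2$. We use $K(x,\cdot)=\mathcal N(x,hI)$ with

$$
h=\frac1{8Md},\qquad \frac1\theta=1+\frac{16Md}{\alpha}. \tag{6}
$$

**Corollary 3.7.** *Under Assumptions 3.1 and 3.6, Assumptions 3.2 and 3.3 hold with (6) and $\kappa=2$. Let $\varepsilon,\zeta\in(0,1)$ and $\Phi_0<\infty$. Then Algorithm 1 achieves $\Phi_T\le\varepsilon$ with*

$$
T=\Big\lceil\frac1\theta\log\frac{2(1+\Phi_0)}\varepsilon\Big\rceil,\qquad
N=O\Big(\frac m{\theta\varepsilon}\log\frac{2m}{\theta\varepsilon}\Big).
$$

*With probability at least $1-\zeta$, its total number of queries is*

$$
O\Big(NT\log\frac{2NTd(1+\Phi_0)}{\theta\zeta}\Big)
=\tilde O\Big(\frac m\varepsilon\Big(1+\frac{Md}\alpha\Big)^2\Big).
$$

The cost per output particle is $\tilde O(1+Md/\alpha)$, which is polylogarithmic in $1/\varepsilon$. If $R\ge\|\lambda^\star\|_\infty+1$, the constraint violation is also at most $\varepsilon$.

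## 4 A Matching Lower Bound

The total cost cannot be polylogarithmic, even for one well-conditioned constraint.

**Theorem 4.1.** *There is a universal $c>0$ such that the following holds for all sufficiently small $\eta>0$. There is a family of instances with standard Gaussian $\pi$ and one smooth inequality constraint, satisfying Assumptions 3.1 and 3.6 with*

$$
d=O(\log(1/\eta)),\quad R=L=1,\quad\alpha=e^{-2},\quad G=O(d^{3/2}),\quad 1\le\mathrm{Var}_{\mu_\lambda}(g)\le2 .
$$

*Suppose a randomized algorithm makes at most $Q$ queries, and its output law is within total variation distance $\eta$ of $\mu^\star$ on every instance. Then*

$$
Q\ge\frac{c}{\eta^2\log^3(1/\eta)}.
$$

*This holds even if a query also returns all derivatives of $g$.*

By Pinsker's inequality, KL accuracy $\varepsilon$ needs $\Omega(\varepsilon^{-1}\log^{-3}(1/\varepsilon))$ queries.

Conversely, apply Corollary 3.7 with $\varepsilon=\eta^2/2$ and $\zeta=\eta/2$, and abort if its query bound is exceeded. This gives total variation error at most $\eta$ with a fixed budget. On the family above, starting from $\rho_0=\pi$, that budget is $\tilde O(\eta^{-2})$. The two bounds therefore agree up to logarithms.

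## 5 Conclusion

Choosing the multiplier against a predicted Markov step gives linear last-iterate convergence for constrained sampling under an LSI. The result covers equality and inequality constraints and has a near-optimal dependence on the accuracy.

The method uses many particles, solves a linear program in each round, and needs valid values of $R$ and $\theta$. We have not optimized its dependence on $d$ and $m$. The lower bound concerns fixed query budgets and makes no claim about expected cost.

## References

- N. S. Bakhvalov (1959). On approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*
- W. Beckner (1975). Inequalities in Fourier analysis. *Ann. Math.*
- E. Carlen and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*
- D. Chafaï (2004). Entropies, convexity, and functional inequalities. *J. Math. Kyoto Univ.*
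- L. Chamon, M. R. Karimi and A. Korba (2024). Constrained sampling with primal-dual Langevin Monte Carlo. *NeurIPS*. arXiv:2411.00568.
- Y. Chen, S. Chewi, A. Salim and A. Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- I. Csiszár (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*
- V. De Bortoli, A. Durmus, M. Pereyra and A. Vidal (2021). Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Stat. Comput.*
- C. Geyer and E. Thompson (1992). Constrained Monte Carlo maximum likelihood for dependent data. *J. R. Stat. Soc. B*.
- L. Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*
- R. Holley and D. Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*
- J. Kim, K. Yamamoto, K. Oko, Z. Yang and T. Suzuki (2024). Symmetric mean-field Langevin dynamics for distributional minimax problems. *ICLR*.
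- G. Last and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Y. T. Lee, R. Shen and K. Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- C. T. Li and A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Y. Li, P. Ju and N. Shroff (2026). Provable last-iterate convergence for multi-objective safe LLM alignment via optimistic primal-dual. arXiv:2602.22146.
- X. Liu, X. Tong and Q. Liu (2021). Sampling with trustworthy constraints: a variational gradient framework. *NeurIPS*.
- C. Maddison, D. Tarlow and T. Minka (2014). A* sampling. *NeurIPS*.
- J.-C. Mourrat and L. Pillaud-Vivien (2026). Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.
- Ş. Nacu and Y. Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*
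- C. Nair (2014). Equivalent formulations of hypercontractivity using information measures. *International Zurich Seminar*.
- F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- L. Popov (1980). A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*.
- A. Rakhlin and K. Sridharan (2013). Optimization, learning, and games with predictable sequences. *NeurIPS*.
- T. Ransford (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- D. Russo and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- G. Seo, M. Shin, P. Monmarché and B. Choi (2026). Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564.

## Appendix A. Related Works

**Constrained Sampling.** The closest works are Chamon et al. (2024) and Liu et al. (2021). The constraint-controlled flow of Liu et al. chooses its multiplier so that the violation decays at a prescribed rate. Our rule (4) is a discrete counterpart of that idea. Their analysis is in continuous time, uses exact expectations and has no equality constraints. Theorem 3.4 covers the implemented particle system.

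**Estimating the Multiplier.** One can also estimate $\lambda^\star$ first, by Monte Carlo maximum likelihood (Geyer and Thompson, 1992) or stochastic approximation (De Bortoli et al., 2021). For a strongly concave dual, standard stochastic gradient bounds give order $1/\varepsilon$ samples. Their constants deteriorate as the smallest eigenvalue of the covariance of $g$ tends to zero. Our bound does not involve this eigenvalue.

**Optimism and Games over Distributions.** Optimistic updates go back to Popov (1980) and Rakhlin and Sridharan (2013). When both players are entropy-regularized distributions, Langevin descent–ascent is locally stable (Seo et al., 2026) but can oscillate (Mourrat and Pillaud-Vivien, 2026). Kim et al. (2024) obtain convergence by averaging or by an inner loop. These results do not cover the unregularized multiplier in (1).

**Tools.** The Poisson construction is due to Maddison et al. (2014) and Li and El Gamal (2018). We charge an adaptive choice by its entropy, as in Russo and Zou (2016). Comparing the joint law with $(\mu^\star)^{\otimes N}$ follows Csiszár (1984). The lower bound combines random bump functions (Bakhvalov, 1959) with the analytic view of coin simulation (Nacu and Peres, 2005).

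## Appendix B. Useful Lemmas

Bold measures and kernels denote $N$-fold products. We write $H$ for Shannon entropy and $I$ for mutual information.

**Lemma B.1 (Three-point identity).** *For every law $P$ on $\mathcal X^N$ and every $\lambda\in\Lambda$, if either divergence below is finite, then so is the other, and*

$$
\mathrm{KL}(P\|\boldsymbol\mu_\lambda)=\mathrm{KL}(P\|\boldsymbol\mu^\star)+N\langle\lambda-\lambda^\star,P(\bar g)\rangle+N\psi(\lambda).
$$

*Proof.* By Assumption 3.1, $g$ has exponential moments under both $\mu_\lambda$ and $\mu^\star$. Finiteness of either divergence therefore makes $\bar g$ integrable under $P$. Now integrate $\log(d\mu^\star/d\mu_\lambda)=\langle\lambda-\lambda^\star,g\rangle+\psi(\lambda)$ in each coordinate. ∎

The next lemma is the entropic form of hypercontractivity (Carlen and Cordero-Erausquin, 2009; Nair, 2014).

**Lemma B.2.** *Under Assumption 3.2, let $P$ be any law of a pair $(\mathbf X,\mathbf Y)$ with $\mathrm{KL}(P_X\|\boldsymbol\mu_\lambda)<\infty$. Then*

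$$
\mathrm{KL}(P_Y\|\boldsymbol\nu_\lambda)\le(1-\theta)\,\mathrm{KL}(P_X\|\boldsymbol\mu_\lambda)+2\,\mathrm{KL}(P\|P_X\otimes\mathbf K).
$$

*Proof.* Put $r=2/(1+\theta)\in(1,2)$. By Minkowski's inequality, a tensor product of contractions from $L^r$ to $L^2$ is again a contraction (Beckner, 1975). For bounded functions $a$ and $b$, Cauchy–Schwarz then gives

$$
\log(\boldsymbol\mu_\lambda\otimes\mathbf K)\big(e^{a(\mathbf x)/r+b(\mathbf y)/2}\big)\le\tfrac1r\log\boldsymbol\mu_\lambda(e^a)+\tfrac12\log\boldsymbol\nu_\lambda(e^b).
$$

Recall that $\mathrm{KL}(P\|P')=\sup_u\{P(u)-\log P'(e^u)\}$, with the supremum over bounded $u$. Take $u=a/r+b/2$ and optimize over $a$ and $b$. This yields

$$
\tfrac{1+\theta}2\mathrm{KL}(P_X\|\boldsymbol\mu_\lambda)+\tfrac12\mathrm{KL}(P_Y\|\boldsymbol\nu_\lambda)\le\mathrm{KL}(P\|\boldsymbol\mu_\lambda\otimes\mathbf K).
$$

The right side equals $\mathrm{KL}(P_X\|\boldsymbol\mu_\lambda)+\mathrm{KL}(P\|P_X\otimes\mathbf K)$. Rearranging proves the claim. ∎

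**Lemma B.3 (Poisson race).** *Let $(S_k,Z_k)$ be a Poisson process with intensity $ds\otimes q$ on $(0,\infty)\times\mathcal X$. Let $0<w^-\le w^+$ be functions with $q(w^-)<\infty$. Call $k$ eligible if*

$$
S_k/w^+(Z_k)\le S_l/w^-(Z_l)\quad\text{for all }l\ne k.
$$

*The expected number of eligible $k$ with $Z_k\in E$ is $q(w^+\mathbf 1_E)/q(w^-)$. Moreover, any minimizer of $S_k/w(Z_k)$ is eligible whenever $w^-\le w\le w^+$, even if $w$ depends on the process.*

*Proof.* The probability that no point has $S_l/w^-(Z_l)<u$ is $e^{-uq(w^-)}$. By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), the expected number is

$$
\int_E\int_0^\infty e^{-s\,q(w^-)/w^+(z)}\,ds\,q(dz)=\frac{q(w^+\mathbf 1_E)}{q(w^-)}.
$$

A minimizer $k$ satisfies $S_k/w^+(Z_k)\le S_k/w(Z_k)\le S_l/w(Z_l)\le S_l/w^-(Z_l)$. ∎

## Appendix C. Proof of Theorem 3.4

Fix $t$ and assume inductively that $\Phi_t<\infty$. Write $\mathbf X=\mathbf X_t$, $\mathbf X'=\mathbf X_{t+1}$ and $\lambda=\lambda_t$. Let $\mathcal K$ and $\mathcal K'$ be the KL divergences of the laws of $\mathbf X$ and $\mathbf X'$ from $\boldsymbol\mu^\star$.

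The saddle-point conditions for (4) give two facts.

- **Primal condition.** Each $X'^i$ minimizes $S_{ik}/w_{\lambda,Y^i}(Z_{ik})$ over the generated candidates. By (3) and $e^{-2c_y}\le w_{\lambda,y}\le1$, it also minimizes this ratio over the entire infinite Poisson process.
- **Dual condition.** We have $\langle\lambda-\lambda^\star,v(p)\rangle=\Gamma(v(p))$.

For the analysis only, we round $\lambda$ to a grid. Put $n_0=\lceil2N\kappa e^{2\kappa}\rceil$. Using fresh randomness, round each coordinate of $\lambda$ without bias to an adjacent multiple of $R/n_0$. Call the result $J\in\Lambda$.

Then $\|J-\lambda\|_\infty\le R/n_0$, and the conditional mean of $J$ given all variables of the algorithm is $\lambda$. Since $2n_0+1\le4N\kappa e^{2\kappa}+3\le7Ne^{3\kappa}$,

$$
H(J)\le m(\log(7N)+3\kappa). \tag{7}
$$

Let $\omega_j=\Pr(J=j)$, and let $P^j$ be the law of $(\mathbf X,\mathbf Y,\mathbf X')$ given $J=j$. The second marginal of $\boldsymbol\nu_j\otimes\mathbf D_j$ is $\boldsymbol\mu_j$. Data processing and the chain rule give

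$$
\sum_j\omega_j\mathrm{KL}(P^j_{X'}\|\boldsymbol\mu_j)\le
\underbrace{\sum_j\omega_j\mathrm{KL}(P^j_Y\|\boldsymbol\nu_j)}_{\mathrm A}
+\underbrace{\sum_j\omega_j\mathrm{KL}(P^j_{YX'}\|P^j_Y\otimes\mathbf D_j)}_{\mathrm B}. \tag{8}
$$

### C.1 Upper bound of term A

We have

$$
\sum_j\omega_j\mathrm{KL}(P^j_X\|\boldsymbol\mu^\star)=\mathcal K+I(J;\mathbf X).
$$

The conditional law of $\mathbf Y$ given $\mathbf X$ is $\mathbf K$, so

$$
\sum_j\omega_j\mathrm{KL}(P^j_{XY}\|P^j_X\otimes\mathbf K)=I(J;\mathbf Y|\mathbf X).
$$

The chain rule for mutual information gives

$$
(1-\theta)I(J;\mathbf X)+2I(J;\mathbf Y|\mathbf X)\le2I(J;\mathbf X,\mathbf Y)\le2H(J).
$$

Apply Lemma B.2 to each $P^j_{XY}$ with multiplier $j$, and then Lemma B.1. Averaging over $j$ gives

$$
\mathrm A\le(1-\theta)\Big(\mathcal K+N\,\mathbb E\big[\langle J-\lambda^\star,\bar g(\mathbf X)\rangle+\psi(J)\big]\Big)+2H(J). \tag{9}
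$$

### C.2 Upper bound of term B

Condition on $\mathbf Y$. The $N$ Poisson processes are then independent. Abbreviate $q_i=q_{Y^i}$, $c_i=c_{Y^i}$, $w_{ji}=w_{j,Y^i}$ and $D_{ji}=D_j(\cdot|Y^i)$.

On the event $J=j$, Assumption 3.3 places $w_{\lambda,Y^i}$ between the functions $w_{ji}^\pm=w_{ji}e^{\pm c_i/n_0}$. By the primal condition, every selected candidate is eligible for this pair.

Hence $\Pr(J=j,\mathbf X'\in E\mid\mathbf Y)$ is at most the expected number of $N$-tuples of eligible candidates that lie in $E$. By Lemma B.3 and independence, this number equals

$$
\int_E\prod_{i=1}^N\frac{w_{ji}^+(x^i)\,q_i(dx^i)}{q_i(w_{ji}^-)}
=\int_E\prod_{i=1}^N\frac{e^{c_i(x^i)/n_0}}{D_{ji}(e^{-c_i/n_0})}\,D_{ji}(dx^i).
$$

Apply Jensen's inequality to each denominator. The log-density of $\mathbf X'$ given $(\mathbf Y,J=j)$, relative to $\mathbf D_j(\cdot|\mathbf Y)$, is then at most

$$
-\log\Pr(J=j|\mathbf Y)+\frac1{n_0}\sum_i\big(c_i(x^i)+D_{ji}(c_i)\big). \tag{10}
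$$

It remains to bound the two moments of $c_i$. Jensen's inequality gives $q_i(e^{-2c_i})\ge e^{-2\kappa}$, so $D_{ji}\le e^{2\kappa}q_i$. Lemma B.3 with $(w^-,w^+)=(e^{-2c_i},1)$ shows that the law of $X'^i$ given $\mathbf Y$ is also at most $e^{2\kappa}q_i$.

Thus both $D_{ji}(c_i)$ and $\mathbb E[c_i(X'^i)|\mathbf Y]$ are at most $\kappa e^{2\kappa}$. Taking expectations in (10),

$$
\mathrm B\le H(J|\mathbf Y)+\frac{2N\kappa e^{2\kappa}}{n_0}\le H(J)+1. \tag{11}
$$

### C.3 Combining A and B

By (9) and (11), the left side of (8) is finite. By Lemma B.1, it equals

$$
\mathcal K'+I(J;\mathbf X')+N\,\mathbb E\big[\langle J-\lambda^\star,\bar g(\mathbf X')\rangle+\psi(J)\big].
$$

In particular, $\mathcal K'<\infty$. Dropping the mutual information and using (7), we obtain

$$
\frac{\mathcal K'}N+\mathbb E\big\langle J-\lambda^\star,\ \bar g(\mathbf X')-(1-\theta)\bar g(\mathbf X)\big\rangle+\theta\,\mathbb E\psi(J)
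\le(1-\theta)\frac{\mathcal K}N+\mathrm{gap}(N). \tag{12}
$$

Because the rounding is unbiased, we may replace $J$ by $\lambda$ in the inner product. Convexity also gives $\mathbb E\psi(J)\ge\mathbb E\psi(\lambda)$.

Given everything before the actual update, the mean of $\bar g(\mathbf X')-(1-\theta)\bar g(\mathbf X)$ is exactly the optimistic gradient $v(p)$. By the dual condition, the inner-product term in (12) equals $\mathbb E\Gamma(v(p))$. Jensen's inequality and sublinearity give

$$
\mathbb E\Gamma(v(p))\ge\Gamma\big(\rho_{t+1}(g)-(1-\theta)\rho_t(g)\big)\ge\Gamma(\rho_{t+1}(g))-(1-\theta)\Gamma(\rho_t(g)).
$$

Substituting into (12) proves (5). Since $\psi\ge0$, iterating (5) gives the upper bound on $\Phi_t$.

Finally, the KL divergence from a product measure is at least the sum of the marginal divergences. By convexity, $\mathrm{KL}(\rho_t\|\mu^\star)\le\mathcal K/N$. Together with (2), this gives the lower bound on $\Phi_t$. ∎

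## Appendix D. Proof of Remark 3.5

Let $\varphi\ge0$ satisfy $\|\varphi\|_2=1$, and put $r=2/(1+\theta)$. Jensen's inequality under the probability measure $\varphi^2\mu_\lambda$ gives $\mu_\lambda(\varphi^r)\ge\exp\big(\frac{r-2}2\mathrm{Ent}(\varphi^2)\big)$. Therefore

$$
\|\varphi\|_r^2\ge e^{-\theta\,\mathrm{Ent}(\varphi^2)}\ge1-\theta\,\mathrm{Ent}(\varphi^2)\ge1-\mathbb E\,\mathrm{Var}(\varphi(X)|Y)=\|D_\lambda(\varphi|\cdot)\|_2^2 .
$$

This is Assumption 3.2.

For Assumption 3.3, take $q_y=D_0(\cdot|y)$ and $c_y\equiv\kappa$. Let $b_y$ be the value of $g$ at any completion of $y$. Only the first arrival of each completion $x$ can be selected. These arrival times are independent exponential variables with rates $q_y(x)$, so they can be generated directly. ∎

## Appendix E. Proof of Corollary 3.7

### E.1 Hypercontractivity

We follow the argument of Gross (1975) along the heat flow. Fix $\lambda$, and let $\sigma_s=\mu_\lambda*\mathcal N(0,sI)$. Inverse LSI constants add under convolution (Chafaï, 2004), so $\sigma_s$ satisfies an LSI with constant $\alpha_s=\alpha/(1+\alpha s)$.

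By approximation, we may assume that $\varphi$ lies between two positive constants. Define

$$
\varphi_s=\frac{(\varphi\mu_\lambda)*\mathcal N(0,sI)}{\sigma_s},\qquad r(s)=1+\frac{1+\alpha s}{1+\alpha h}.
$$

Both $\sigma_s$ and $\varphi_s\sigma_s$ solve $\partial_su=\frac12\Delta u$. For $s>0$ and any smooth $U$, integration by parts gives

$$
\frac d{ds}\sigma_s(U(\varphi_s))=-\tfrac12\,\sigma_s\big(U''(\varphi_s)|\nabla\varphi_s|^2\big).
$$

It follows that

$$
\sigma_s(\varphi_s^r)\,\frac d{ds}\log\|\varphi_s\|_{L^{r(s)}(\sigma_s)}
=\frac{r'}{r^2}\mathrm{Ent}_{\sigma_s}(\varphi_s^r)-\frac{r-1}2\,\sigma_s\big(\varphi_s^{r-2}|\nabla\varphi_s|^2\big).
$$

The LSI bounds the entropy by $\frac{r^2}{2\alpha_s}\sigma_s(\varphi_s^{r-2}|\nabla\varphi_s|^2)$. Since $r'=\alpha_s(r-1)$, the derivative is nonpositive.

Jensen's inequality gives $\|\varphi_s\|_{L^{r(s)}(\sigma_s)}\le\|\varphi\|_{L^{r(s)}(\mu_\lambda)}$. Letting $s\downarrow0$, we obtain

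$$
\|\varphi_h\|_{L^2(\nu_\lambda)}\le\|\varphi\|_{L^{r(0)}(\mu_\lambda)}.
$$

Here $\varphi_h=D_\lambda(\varphi|\cdot)$, and $2/r(0)=1+\alpha h/(2+\alpha h)=1+\theta$. This proves Assumption 3.2.

### E.2 The common proposal

Let $V(x)=f(x)+|x-y|^2/(2h)$. Starting from $x=y$, iterate $x^+=x-h\nabla V(x)$. Then $\nabla V(x^+)=\nabla f(x^+)-\nabla f(x)$, so each iteration multiplies $|\nabla V|$ by at most $hL\le1/8$.

Let $x_y$ be the first iterate with $|\nabla V(x_y)|\le\sqrt M$. Finding it takes $O(\log(2+|\nabla f(y)|^2/M))$ queries.

Write $u=|x-x_y|$, and define

$$
q_y=\mathcal N\big(x_y,(h^{-1}-3M)^{-1}I\big),\qquad b_y=g(x_y),
$$

$$
c_y(x)=V(x)-V(x_y)-\frac{u^2}{2h}+\frac32Mu^2+1 .
$$

Then $w_{\lambda,y}q_y\propto e^{-V-\langle\lambda,g\rangle}$, as required. Smoothness of $f$ gives

$$
\Big|V(x)-V(x_y)-\frac{u^2}{2h}\Big|\le\sqrt M\,u+\tfrac12Mu^2\le\tfrac12+Mu^2 .
$$

Consequently,

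$$
R\|g(x)-b_y\|_1\le\sqrt M\,u\le\tfrac12+\tfrac12Mu^2\le c_y(x)\le\tfrac32+\tfrac52Mu^2 .
$$

Since $h^{-1}-3M\ge5Md$, we have $q_y(u^2)\le1/(5M)$. Thus $q_y(c_y)\le2$, which proves Assumption 3.3 with $\kappa=2$.

### E.3 Parameter selection and query count

Choose $N$ so that $\mathrm{gap}(N)\le\theta\varepsilon/2$. A value of the stated order suffices. Theorem 3.4 then gives $\Phi_T\le\varepsilon$, and $\Phi_t\le\Phi_0+1$ for all $t$.

We first count the candidates of one particle. The variable $W=\min_lS_le^{2c_y(Z_l)}$ is exponential with rate $q_y(e^{-2c_y})\ge e^{-4}$. By (3), every generated candidate has $S_k\le W$. Hence

$$
\Pr(\text{more than }n\text{ candidates})\le\Pr(W>n/2)+\Pr(\mathrm{Poisson}(n/2)>n)\le e^{-n/(2e^4)}+e^{-n/6}. \tag{13}
$$

We next bound the cost of finding the points $x_y$. Integration by parts gives

$$
\mu^\star(|\nabla f|^2)=\mu^\star(\Delta f)-\mu^\star\big(\nabla f\cdot\nabla\langle\lambda^\star,g\rangle\big)\le Ld+\tfrac12\mu^\star(|\nabla f|^2)+\tfrac12R^2G^2.
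$$

The LSI ensures finite second moments, so $\mu^\star(|\nabla f|^2)\le2Md$. It also implies $W_2^2(\rho_t,\mu^\star)\le2\,\mathrm{KL}(\rho_t\|\mu^\star)/\alpha$ (Otto and Villani, 2000). In every round, therefore,

$$
\frac1N\sum_i\frac{\mathbb E|\nabla f(Y^i)|^2}{M}\le3\Big(2d+\frac{2M(\Phi_0+1)}\alpha+Mhd\Big)=O\Big(\frac{d(1+\Phi_0)}\theta\Big).
$$

Apply Markov's inequality and (13), with a union bound over the $NT$ particle steps. With probability at least $1-\zeta$, each step uses $O\big(\log(2NTd(1+\Phi_0)/(\theta\zeta))\big)$ queries. ∎

## Appendix F. Proof of Theorem 4.1

### F.1 The instances

Let $n=\lceil2\log_2(1/\eta)\rceil$ and $d=n+1$, with coordinates $x_0,\dots,x_n$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac14,\frac14]$ and equals $1$ outside $[-\frac12,\frac12]$. Put

$$
\phi(x)=\prod_{i=1}^n\chi(nx_i).
$$

A union bound gives $\pi(\phi)\ge1-1/\sqrt{2\pi}\ge1/2$.

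Let $o(x)$ be the orthant containing $(x_1,\dots,x_n)$. For each assignment of signs $b_o\in\{\pm1\}$ to the $2^n$ orthants, define

$$
g_b(x)=x_0+b_{o(x)}\phi(x).
$$

The function $\phi$ vanishes near the orthant boundaries. So $g_b$ is smooth and $O(n^{3/2})$-Lipschitz, and each query depends on at most one sign.

For $\lambda\in[0,1]$, the potential of $\mu_\lambda$ differs from that of a shifted standard Gaussian by a function with oscillation at most $2$. Such a perturbation changes the LSI constant by a factor of at most $e^2$ (Holley and Stroock, 1987). Thus $\alpha=e^{-2}$ is valid.

Under $\mu_\lambda$, the coordinate $x_0$ has law $\mathcal N(-\lambda,1)$ and is independent of the others. Hence

$$
-\frac d{d\lambda}\mu_\lambda(g_b)=\mathrm{Var}_{\mu_\lambda}(g_b)\in[1,2].
$$

Let $\bar b$ be the average sign. By symmetry, $\pi(g_b)=\bar b\,\pi(\phi)$. If $\bar b\le0$, then $\lambda^\star=0$. Otherwise $\lambda^\star$ is the zero of $\lambda\mapsto\mu_\lambda(g_b)$. In both cases, $\bar b_+/4\le\lambda^\star\le\bar b_+\le1$.

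The standard normal density lies between $1/5$ and $1/2$ on $[0,1]$, so

$$
\frac{\bar b_+}{20}\le\mu^\star(x_0<0)-\frac12\le\frac{\bar b_+}2. \tag{14}
$$

### F.2 The output probability is a polynomial

Draw the signs independently with mean $z\in[-1,1]$. Let $F(z)+\frac12$ be the probability that the algorithm's output has $x_0<0$.

For $z\le0$, we have $\mathbb E\bar b_+\le\mathbb E|\bar b-z|\le2^{-n/2}\le\eta$. For $z\ge0$, we have $\mathbb E\bar b_+\ge z$. By (14) and the accuracy of the algorithm,

$$
|F(z)|\le2\eta\quad(-1\le z\le0),\qquad F(z)\ge\frac z{20}-\eta\quad(0\le z\le1). \tag{15}
$$

The algorithm can be simulated from $Q$ independent signs, by assigning the next unused sign to each newly queried orthant. Therefore

$$
F(z)=\sum_{s\in\{\pm1\}^Q}a(s)\prod_{k=1}^Q\frac{1+s_kz}2,\qquad |a(s)|\le\tfrac12,
$$

where $a$ does not depend on $z$. This formula extends $F$ to complex $z$, with

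$$
|F(z)|\le\frac12\Big(\frac{|1+z|+|1-z|}2\Big)^Q\le\frac12(1+|z|^2)^{Q/2}\le\frac12e^{Q|z|^2/2}. \tag{16}
$$

### F.3 Combining the bounds

Put $\ell=\log(1/\eta)$. We may assume $Q\ge2\ell$ by adding unused queries, because the final bound exceeds $2\ell+1$ for small $\eta$.

Let $r=\sqrt{2\ell/Q}\le1$, and consider the disc $|z|<r$ with the segment $[-r,0]$ removed. By (15), $|F|\le2\eta$ on the segment. By (16), $|F|\le2\eta\,e^{2\ell}$ on the circle.

The two-constants theorem (Ransford, 1995, Section 4.3) now gives

$$
|F(z)|\le2\eta\,e^{2\ell\,\omega(z)},
$$

where $\omega(z)$ is the harmonic measure of the circle at $z$. The map $z\mapsto\sqrt{z/r}$ sends the domain to the right half of the unit disc. There, $\frac4\pi\mathrm{Re}\arctan$ is bounded and harmonic, vanishes on the diameter and equals $1$ on the arc. So for $0<z<r$,

$$
\omega(z)=\frac4\pi\arctan\sqrt{z/r}\le\frac4\pi\sqrt{z/r}.
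$$

At $z=r/\ell^2$, we obtain $|F(z)|\le2e^{8/\pi}\eta\le26\eta$. Comparing with (15) gives $r\le540\,\eta\,\ell^2$. Therefore

$$
Q=\frac{2\ell}{r^2}\ge\frac{2}{540^2\,\eta^2\,\ell^3}.\qquad\blacksquare
$$
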